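# On Randomized Strategies Resilient to Delay on Both Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite games on finite deterministic graphs in which controller learns environment's moves after $k\ge1$ rounds and environment learns controller's moves after $\ell\ge1$ rounds. Both players may randomize and remember their own moves. For sure winning, $\ell$ is irrelevant, and Fränzle, Kröger, Winter, and Zimmermann showed that resilience to every delay is decidable. We study how almost sure winning depends on the two delays.

For equal delays $k=\ell=d$, the sets of delays under which controller wins a reachability or Büchi game almost surely are exactly the sets decidable in time $2^{O(d)}$. Resilience to every such delay is undecidable. For unequal delays, Büchi games obey a linear law: either no $\ell$ suffices once $k$ is large, or the least sufficient $\ell$ is $\rho k+O(1)$ for a computable real $\rho$. Every positive rational occurs as $\rho$, and so does the golden ratio. The law fails for co-Büchi games. There, every region $k\le \ell+g(\ell)$ occurs, provided that $g$ is nondecreasing, satisfies $1\le g(\ell)\le\ell$, and is computable in space $O(\ell)$.

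## 1 Introduction

Reactive synthesis treats a controller and its environment as opponents in a game of infinite duration. If they interact through a network, each of them acts on outdated information. A designer then wants to know which delays the controller can tolerate.

Delay plays two roles here. It prevents a player from reacting, and it keeps the opponent's random choices secret for a while. The second role matters only for randomized strategies. This paper is about the competition between the two.

### 1.1 Games under Delayed Control

Chen et al. [CFL+21] introduced games under delayed control. They conjectured that every safety game has an exponential *decisive* delay, i.e., one such that winning under it implies winning under all delays. Fränzle, Kröger, Winter, and Zimmermann [FKWZ25] proved the conjecture and extended it to parity conditions. Their tool is a translation to delay games [HKT12, KZ16], which also makes winning under every delay decidable.

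They further showed that the translation does not preserve almost sure winning, so their decidability results do not cover randomized controllers. There is a second gap. They motivate the model by communication that is delayed in both directions, but their formal environment sees the entire play prefix. This is harmless for sure winning, where controller must beat every sequence of moves. For almost sure winning, environment's delay is a parameter in its own right.

### 1.2 Games with Information Lag

Games with one delay for each player go back to Scarf and Shapley [SS57]. Shmaya [Shm11] proved that they have a value for Borel winning conditions. For a fixed pair of delays, one can store the undelivered moves in the state. Almost sure Büchi winning is then decidable by the results of Bertrand, Genest, and Gimbert [BGG17].

These results treat one information pattern at a time. We know of no published description of the set of all pairs of delays under which a game is won almost surely. Larsen and Zimmermann [LZ25] proved undecidability for delayed control of timed games with unboundedly many pending actions. Our games are finite and untimed.

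### 1.3 Our Contributions

Let $k\ge1$ be controller's delay and $\ell\ge1$ be environment's delay.

1. **Equal delays.** A set of numbers $d$ is the set of delays $k=\ell=d$ under which some reachability game, or some Büchi game, is won almost surely if and only if it is decidable in time $2^{O(d)}$ (Theorem 5.1). For instance, some game is won exactly under the prime delays. Winning for every $d$ is undecidable, and no decisive delay can be computed (Corollary 5.2).
2. **Unequal delays.** In a Büchi game, all this complexity is confined to a strip of bounded width. Unless no $\ell$ suffices for large $k$, the least sufficient $\ell$ stays within a computable constant of $\rho k$, for a *critical ratio* $\rho$ (Theorem 6.1). The ratio can be irrational (Theorem 6.7).
3. **Beyond Büchi conditions.** This law does not extend to all $\omega$-regular conditions. A co-Büchi game can have the boundary $k=\ell+g(\ell)$ for any nondecreasing $g$ with $1\le g(\ell)\le\ell$ that is computable in space $O(\ell)$ (Theorem 7.1).

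| winning mode | condition | winning for all $k=\ell$ | boundary of the winning region |
|---|---|---|---|
| sure [FKWZ25] | reachability, parity | ExpTime-complete | independent of $\ell$ |
| almost sure | reachability, Büchi | undecidable | a line, up to a constant |
| almost sure | co-Büchi | undecidable | need not have a limiting slope |

*Table 1. The last two rows are proved here.*

We build on several earlier ideas. Playing uniformly inside a winning set is standard [BGG17]. Blocks and the types of controller's words come from Holtmann, Kaiser, and Thomas [HKT12]; we add a second level of types for environment. Measuring time by asking for a secret bit recalls distance bounding [BC93], and the resulting timers resemble lower- and upper-bound parameters of timed automata [HRSV02]. Secret spot checks go back to Reif [Rei84]. The graded probabilities in Section 7 come from concurrent games [dAH00].

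## 2 Preliminaries

For a sequence $a_0a_1\cdots$, we write $a_{\le n}$ and $a_{<n}$ for its prefixes, which are empty if $n<0$. Controller is referred to as she and environment as he.

### 2.1 Games

A *game* $\mathcal G=(Q,q_I,A,B,\Delta,F)$ has a finite set $Q$ of states, an initial state $q_I$, finite nonempty alphabets $A$ for controller and $B$ for environment, a transition function $\Delta\colon Q\times A\times B\to Q$, and a set $F\subseteq Q\times A\times B$ of *marked* transitions. Its size is $|\mathcal G|=|Q|+|A|+|B|$.

A *play* $(a_0,b_0)(a_1,b_1)\cdots$ induces the states $q_0=q_I$ and $q_{n+1}=\Delta(q_n,a_n,b_n)$. Round $n$ is marked if $(q_n,a_n,b_n)\in F$. Controller wins a play of a *Büchi game* if infinitely many rounds are marked, and a play of a *co-Büchi game* if only finitely many are. In a *reachability game* she wins by reaching an absorbing state $\top$. This is a special case of both.

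### 2.2 Strategies under Delay

Fix $k,\ell\ge1$. A strategy for controller gives the distribution of $a_n$ as a function of $a_{<n}$ and $b_{\le n-k}$. A strategy for environment gives the distribution of $b_n$ as a function of $b_{<n}$ and $a_{\le n-\ell}$. A finite or infinite play is *consistent* with a strategy if each move of that player has positive probability. A *response* is a pure strategy for environment, i.e., a sequence $\tau$ of functions with $b_n=\tau_n(a_{\le n-\ell})$.

Two strategies induce a probability measure on plays. It is unchanged if the letters are drawn in any other order that respects their dependencies. By Kuhn's theorem [Kuh53], a player may equivalently make private random choices in advance.

Controller *wins almost surely* if one of her strategies wins with probability 1 against all strategies for environment. Let $\mathrm{Win}(\mathcal G)$ be the set of pairs $(k,\ell)$ for which she does. This set is closed under decreasing $k$ and under increasing $\ell$. It is therefore described by the nondecreasing function
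$$f_{\mathcal G}(k)=\min\{\ell\mid (k,\ell)\in \mathrm{Win}(\mathcal G)\}\in\{1,2,\dots,\infty\}.$$

**Remark 2.1.** If one allows $\ell\le0$, delayed control with delay $\delta$ in [FKWZ25] has the information pattern $(\delta/2+1,0)$, and a delay game with lookahead $j$ has the pattern $(j+1,-j)$. We always assume $\ell\ge1$. Also, the mixed strategies of [FKWZ25] read only the delayed play prefix, while our players recall all their own moves.

## 3 From Almost Sure Winning to Live Sets and Back

In this section, we remove the probabilities from almost sure winning. Fix a Büchi game $\mathcal G$ and delays $k,\ell$.

A *history* is a pair $h=(a_{<m+k},b_{<m})$ with $m\ge0$. Its *position* is $(q_m,a_m\cdots a_{m+k-1})\in Q\times A^k$. A strategy $\sigma$ for controller is *live* if the following holds for every response $\tau$ and every history $h=(a_{<m+k},b_{<m})$ consistent with $\sigma$ and $\tau$: some play that extends $h$ and is consistent with both has a marked round $n\ge m$.

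A set $W\subseteq Q\times A^k$ is *closed* if for all $(q,au)\in W$ with $a\in A$ and all $b\in B$, there is a $c\in A$ with $(\Delta(q,a,b),uc)\in W$. A *$W$-play from* $(q,u)$ is a play that starts in state $q$, has $a_{<k}=u$, and has all its positions in $W$. The set $W$ is *live* if it is closed and every $p\in W$ satisfies:

> $(*)$ For every response $\tau$, some $W$-play from $p$ that is consistent with $\tau$ has a marked round.

**Lemma 3.1.** *The following are equivalent.*

1. $(k,\ell)\in\mathrm{Win}(\mathcal G)$.
2. *Controller has a live strategy.*
3. *Some live set contains a position with state $q_I$.*

*Proof.* (1)⇒(2). Suppose $\tau$ and $h$ show that $\sigma$ is not live. Against $\tau$, the history $h$ has positive probability, and no marked round follows it. So $\sigma$ does not win almost surely.

(2)⇒(3). Let $W$ be the set of positions of histories consistent with the live strategy $\sigma$. It is closed and contains a position with state $q_I$. Let $p$ be the position of such a history $h=(a_{<m+k},b_{<m})$, and let $\tau$ be a response. Consider the response that plays $b_{<m}$ blindly and then applies $\tau$ to $a_ma_{m+1}\cdots$. Liveness of $\sigma$ yields a play whose suffix from round $m$ witnesses $(*)$.

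(3)⇒(1). Controller draws $a_{<k}$ uniformly among the words $u$ with $(q_I,u)\in W$. When choosing $a_{m+k}$, she knows $b_{\le m}$ and hence $q_{m+1}$. She draws uniformly among the letters that keep the position in $W$.

Fix $p\in W$. As $W$ is closed, whether $(*)$ has a witness with a marked round among the first $N$ depends only on $\tau_0,\dots,\tau_{N-1}$. The space of responses is compact and $W$ is finite. Hence a single $N$ works for all $p$ and $\tau$.

Now fix any strategy for environment and condition on a history. His future behaviour is a mixture of responses, drawn independently of her future random choices. Against each response, she follows a witness for the next $N$ rounds with probability at least $|A|^{-N}$. This bound holds after every history, so almost surely infinitely many rounds are marked. ∎

**Lemma 3.2.** *For Büchi games, $(k,\ell)\in\mathrm{Win}(\mathcal G)$ is decidable in time $|\mathcal G|^{O(k+\ell)}$. Furthermore, $f_{\mathcal G}(k)$ is computable, including the value $\infty$.*

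*Proof.* Start with $W=Q\times A^k$. Repeatedly delete a position that violates closedness or, if $W$ is closed, one that violates $(*)$. No element of a live set is ever deleted, so the procedure ends with the greatest live set.

To test $(*)$ for closed $W$, consider the deterministic automaton with the states $W$ and two sinks *hit* and *out*. It reads the pairs $(b_n,c_n)$, where $c_n=a_{n+k}$. From $(q,au)$ on $(b,c)$, it moves to *hit* if $(q,a,b)\in F$. Otherwise it moves to $(\Delta(q,a,b),uc)$ if this position is in $W$, and to *out* if it is not.

Put $D=k+\ell$. Then $p$ violates $(*)$ if and only if environment can avoid *hit* from $p$ with $b_n$ depending only on $c_{\le n-D}$. Adding his next $D$ letters to the state turns this into a safety game of perfect information, in which he chooses the first $D$ letters at the outset. That game has size $|\mathcal G|^{O(k+\ell)}$, which proves the first claim.

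Now suppose he avoids *hit* from $p$ for some $D\ge2^{|W|+2}$. His first $D$ letters avoid it against all choices of the $c_n$. The set of reachable states repeats along these letters, so some infinite word avoids *hit* as well. Thus he succeeds for every $D$. The live sets are therefore the same for all $\ell\ge 2^{|Q||A|^k+2}$, and finitely many tests determine $f_{\mathcal G}(k)$. ∎

## 4 From Delays to Timers

A finite game cannot count to $k$ or $\ell$. However, a player can show that time has passed by naming a bit that the opponent chose earlier. All our constructions use this mechanism.

A *game with registers* is a game in which each player owns finitely many registers. Besides its other components, a letter of controller names an arbitrary set of her registers that she *sets*, and an arbitrary set that she *asserts*. Each letter of environment determines which of his registers he asserts, and each transition determines which of his registers are set.

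An assertion by controller in round $n$ is *false* if the register was set in a round $t$ with $n-k<t<n$, and *true* otherwise. The same definition applies to environment with $\ell$ in place of $k$. A finite or infinite play is *honest* if all of controller's assertions are true. This depends only on her own letters.

**Transformation 4.1.** Given a game with registers $\mathcal G$, we define an ordinary game $\widehat{\mathcal G}$, which does not depend on $k$ or $\ell$. It has absorbing states $\top$ and $\bot$, in which controller has won and lost, respectively.

In every round $n$, controller adds a bit $x_n$ to her letter, and environment adds a bit $y_n$ to his. The state stores one bit per register, initially $0$. Setting a register stores the current bit of its owner's *opponent*. A player who asserts a register must also name its content. Assertions are evaluated before the settings of the same round.

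If controller names a wrong bit, the game moves to $\bot$. Otherwise, if environment names a wrong bit, it moves to $\top$. Otherwise it follows $\mathcal G$.

**Remark 4.2.** Suppose environment draws every $y_t$ uniformly at random, and condition on the play before some round $t_0$. The letters $a_{\le n}$ are independent of the bits $y_t$ with $t\ge t_0$ and $t>n-k$, and they determine when controller's registers were set. So a false assertion of hers about a register set from round $t_0$ on names the wrong bit with conditional probability $1/2$.

**Lemma 4.3.** *Let $\mathcal G$ be a reachability game with registers.*

1. *Suppose there is a response such that every honest play consistent with it avoids $\top$ and contains only true assertions. Then $(k,\ell)\notin\mathrm{Win}(\widehat{\mathcal G})$.*
2. *Suppose that for every response $\tau$, every honest finite play $w$ consistent with $\tau$ has a* successful *extension. This means an honest extension, consistent with $\tau$, that reaches $\top$ or contains a false assertion by environment about a register last set after $w$. Then $(k,\ell)\in\mathrm{Win}(\widehat{\mathcal G})$.*

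*Proof.* (1) Environment follows the response and draws the bits $y_t$ uniformly. In round $n$ he knows the play up to round $n-\ell$, so he can name the right bit for every true assertion. Hence $\top$ is not reached while the play is honest. If the play is honest almost surely, controller loses almost surely. Otherwise, by Remark 4.2, her first false assertion leads to $\bot$ with positive probability.

(2) Let $\sigma$ choose uniformly among the letters of $\mathcal G$ whose assertions are true, draw $x_n$ uniformly, and name the right bits. By Lemma 3.1, it suffices to show that $\sigma$ is live.

Take a response $\hat\tau$ in $\widehat{\mathcal G}$ and a history consistent with $\sigma$ and $\hat\tau$. Extend the history to a consistent finite play $\hat w$, with projection $w$ to $\mathcal G$. After $\hat w$, complete each letter of controller by $x_n=0$ and by the right bits. This turns $\hat\tau$ into a response $\tau$ in $\mathcal G$, which we let play environment's letters of $w$ blindly.

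A successful extension of $w$ lifts to an extension of $\hat w$ that is consistent with $\sigma$ and $\hat\tau$. If it reaches $\top$, we are done. Otherwise, in some round $n$, environment correctly names the bit $x_t$ of a round $t>n-\ell$ after $w$. Flip $x_t$. The play up to round $n$ is still consistent with $\sigma$, and environment's letters up to round $n$ do not change. He now names a wrong bit, and $\top$ is reached. ∎

## 5 Results for Equal Delays

The *spectrum* of a game is the set $\{d\ge1\mid(d,d)\in\mathrm{Win}(\mathcal G)\}$. Increasing $d$ weakens both players, so a spectrum need not be downward closed. In fact, the only restriction on spectra is the running time in Lemma 3.2.

**Theorem 5.1.** *For a set $X$ of positive integers, the following are equivalent.*

1. *$X$ is the spectrum of a reachability game.*
2. *$X$ is the spectrum of a Büchi game.*
3. *Membership of $d$ in $X$ is decidable in deterministic time $2^{O(d)}$.*

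*The game in (1) can be computed from a machine and a time bound as in (3).*

*Proof.* (1)⇒(2) is trivial, and (2)⇒(3) is Lemma 3.2. For (3)⇒(1), we force environment to serve as a memory with exactly $d$ cells.

*The machine.* Deterministic time $2^{O(d)}$ equals alternating space $O(d)$ [CKS81]. We use the following normal form for such a machine. It has a finite control with initial state $p_0$, and a queue over an alphabet $\Gamma$, some of whose symbols are *flagged*. Initially, the queue holds a flagged blank followed by $d-1$ unflagged blanks.

In one step, the machine removes the first symbol, a universal player picks a bit $\beta$, and an existential player picks a bit $\alpha$. The machine then changes state and appends one symbol, which is flagged if and only if the removed one was. The bits are ignored in state $p_0$ and whenever the removed symbol is unflagged. The existential player can force an accepting state if and only if $d\in X$.

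To obtain this form, compress the tape to $d$ cells, flag the first cell, and simulate the machine by passes through the queue. Branching takes place at the start of a pass. To move the head left, advance an auxiliary mark from the first cell, over several passes, until it is next to the head.

*The game.* We define a reachability game with registers. In round $n$, environment supplies $c_n\in\Gamma$ and $\beta_n$, and controller supplies $\alpha_n$. The game stores the control state of the machine, but not its queue. Initially, the control is in an extra rejecting sink. We write $o_n$ for the symbol that the machine appends in round $n$, and let $o_n$ be blank for $n<0$. The game remembers $c_{n-1}$ and $o_{n-1}$.

There are two *probes*, called reset and data, both initially closed. Each has one register for each player. Round $n$ proceeds as follows.

1. An open probe is closed if environment asserts his register for it. If this closes the data probe and $c_{n-1}$ differs from the symbol stored in that probe, the game moves to $\top$.
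2. If a probe is still open and controller asserts her register for it, the game moves to $\top$.
3. A closed probe is opened if controller sets her register for it. This sets environment's register for it as well. When the data probe is opened, it stores $o_{n-1}$.
4. The machine makes one step with the bits $\beta_n,\alpha_n$. If the reset probe has just been opened, it starts from $p_0$ and reads a flagged blank. If that probe is open from an earlier round, it reads an unflagged blank. Otherwise it reads $c_n$. If it accepts, the game moves to $\top$.

We apply Lemma 4.3 with $k=\ell=d$.

*The case $d\notin X$.* Environment plays $c_n=o_{n-d}$ and closes each probe exactly $d$ rounds after it was opened. Both choices depend only on the play up to round $n-d$. His assertions are true, and all comparisons in step 1 succeed. Step 2 can be triggered only by a false assertion.

From each opening of the reset probe until the next, the machine therefore performs a correct run with $d$ cells. Let $t$ be the last round up to $n-d$ in which the reset probe was opened. If $t$ exists and $d$ divides $n-t$, environment picks $\beta_n$ by a winning strategy of the universal player in the run started at $t$. He can do so, since all earlier bits that matter were picked by round $n-d$. If the reset probe was opened again in a round of $(n-d,n]$, then $\beta_n$ is ignored anyway. So the machine never accepts, and Lemma 4.3(1) applies.

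*The case $d\in X$.* Suppose a response $\tau$ and an honest finite play $w$ admit no successful extension. Consider an honest extension in which controller opens a probe in a round $t$ after $w$, does not set its register again, and asserts it in round $t+d$. Environment must close this probe exactly in round $t+d$. Closing it earlier would be a false assertion, and leaving it open would trigger step 2.

Extend $w$ as follows. Controller sets no register for $d$ rounds and then asserts both. Afterwards, both probes are closed. She opens the reset probe in a round $t_0$ and asserts its register in round $t_0+d$. She picks the bits $\alpha_n$ by a winning strategy of the existential player. This defines a play, because $\tau$ determines $\beta_n$ from earlier letters.

If $c_n=o_{n-d}$ for all $n\ge t_0+d$, then the run is correct and accepts, a contradiction. So let $n\ge t_0+d$ be a round with $c_n\ne o_{n-d}$. Modify the extension by opening the data probe in round $t=n-d+1$ and asserting its register in round $t+d$. Neither $o_{n-d}$ nor $c_n$ changes, since both are determined by $a_{<t}$. Environment closes the probe in round $t+d=n+1$, where $c_n$ is compared with $o_{n-d}$. The game moves to $\top$, again a contradiction. So Lemma 4.3(2) applies. ∎

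**Corollary 5.2.** *Given a reachability game, it is $\Pi^0_1$-complete whether controller wins almost surely under $(d,d)$ for every $d$, and $\Sigma^0_1$-complete whether she does so for some $d$. In particular, no algorithm computes from a game a number $d_0$ such that winning for all $d\le d_0$ implies winning for all $d$.*

*Proof.* The upper bounds follow from Lemma 3.2. For hardness, apply Theorem 5.1 to the set of $d$ such that a given Turing machine does not halt within $d$ steps, and to the complement of that set. A computable $d_0$ would make the first problem decidable. ∎

## 6 Refining the Picture: Unequal Delays

Theorem 5.1 might suggest that $\mathrm{Win}(\mathcal G)$ has no structure beyond monotonicity. For Büchi games, however, it is a half-plane up to a bounded error.

### 6.1 The Linear Law

**Theorem 6.1.** *Every Büchi game $\mathcal G$ satisfies one of the following for some constant $C$. One can decide which, and compute $C$.*

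1. *$f_{\mathcal G}(k)=\infty$ for all $k\ge C$.*
2. *There is a real $\rho\ge0$ with $|f_{\mathcal G}(k)-\rho k|\le C$ for all $k\ge1$.*

In the second case, we call $\rho$ the *critical ratio*. It is computable to any precision, since $f_{\mathcal G}(k)/k$ is within $C/k$ of it. If $\rho=0$, a single delay on environment's side compensates for every delay on controller's side. The spectrum is finite or cofinite unless $\rho=1$.

The proof shows that, above some scale, rescaling time does not change the winner. The *effect* $e(a,b)$ of a pair of letters maps each state $q$ to $\Delta(q,a,b)$, together with a bit telling whether this transition is marked. The maps $Q\to Q\times\{0,1\}$ form a finite monoid: compose the state maps and take the disjunction of the bits. We define the *type* of $a\in A$, the *profile* of $b\in B$, and the *signature* of the game by
$$\mathrm{tp}(a)=\{e(a,b)\mid b\in B\},\qquad \mathrm{pr}(b)=\{(\mathrm{tp}(a),e(a,b))\mid a\in A\},\qquad \mathrm{sig}(\mathcal G)=\{\mathrm{pr}(b)\mid b\in B\}.$$

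**Lemma 6.2.** *If two Büchi games $\mathcal G$ and $\mathcal G'$ have the same states, initial state, and signature, then $\mathrm{Win}(\mathcal G)=\mathrm{Win}(\mathcal G')$.*

*Proof.* The same types occur in both games, as they can be read off any profile. Let $W$ be live in $\mathcal G$. Let $W'$ consist of the positions $(q,u')$ of $\mathcal G'$ for which there is a *partner* $(q,u)\in W$ such that $u$ and $u'$ have the same types letter by letter. If $W$ contains a position with state $q_I$, so does $W'$. By Lemma 3.1 and symmetry, it suffices to show that $W'$ is live.

For closedness, take $(q,a'u')\in W'$ with partner $(q,au)$, and a letter $b'$. As $\mathrm{tp}(a)=\mathrm{tp}(a')$, some $b$ has $e(a,b)=e(a',b')$. Closedness of $W$ gives a letter $c$ to append. Any $c'$ of the same type works for $W'$.

For $(*)$, take $p'=(q,a'_0\cdots a'_{k-1})\in W'$ with partner $p=(q,a_0\cdots a_{k-1})$, and a response $\tau'$. Given further letters $a_k,a_{k+1},\dots$, define the remaining letters by induction on $j$, using fixed choice functions. First put $b'_j=\tau'_j(a'_{\le j-\ell})$.

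- If $j<k$, choose $b_j$ with $e(a_j,b_j)=e(a'_j,b'_j)$.
- If $j\ge k$, choose $b_j$ with $\mathrm{pr}(b_j)=\mathrm{pr}(b'_j)$. Then choose $a'_j$ with $\mathrm{tp}(a'_j)=\mathrm{tp}(a_j)$ and $e(a'_j,b'_j)=e(a_j,b_j)$. It exists because the profiles agree.

The letters of $p$ and $p'$ are constants, and $a'_j$ depends only on $a_{\le j}$. Hence $b_j$ depends only on $a_{\le j-\ell}$, and we have defined a response $\tau$ in $\mathcal G$. Take a witness of $(*)$ for $p$ and $\tau$. The corresponding primed play is consistent with $\tau'$ and has the same types and effects. So it is a $W'$-play from $p'$ with a marked round. ∎

**Transformation 6.3.** For $c\ge1$, the *block game* $\mathcal G^c$ has the states of $\mathcal G$ and the alphabets $A^c$ and $B^c$. One of its transitions executes $c$ transitions of $\mathcal G$, and is marked if one of them is. Note that $(\mathcal G^c)^{c'}=\mathcal G^{cc'}$.

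**Lemma 6.4.** *One can compute an $L\ge1$ with $\mathrm{sig}(\mathcal G^{cL})=\mathrm{sig}(\mathcal G^L)$ for all $c\ge1$.*

*Proof.* Multiply sets elementwise and pairs componentwise. For $|u|=|v|$ and $|u'|=|v'|$, we have $e(uu',vv')=e(u,v)e(u',v')$. The two parts of a word can be chosen independently. So we obtain, in turn,
$$\mathrm{tp}(uu')=\mathrm{tp}(u)\mathrm{tp}(u'),\qquad \mathrm{pr}(vv')=\mathrm{pr}(v)\mathrm{pr}(v'),\qquad \mathrm{sig}(\mathcal G^c)=\mathrm{sig}(\mathcal G)^c.$$
These powers lie in a finite monoid. Choose $L$ such that $\mathrm{sig}(\mathcal G)^L$ is idempotent. ∎

**Lemma 6.5.** *For every Büchi game $\mathcal G$ and all $c,K\ge1$,*
$$\tfrac1c\, f_{\mathcal G}(c(K-1)+1)\ \le\ f_{\mathcal G^c}(K)\ \le\ \tfrac1c\, f_{\mathcal G}(cK)+2.$$

*Proof.* A player with delay $K$ in $\mathcal G^c$ chooses the letter of round $ic+r$, where $0\le r<c$, knowing the opponent's letters up to round $(i-K+1)c-1$. In rounds of $\mathcal G$, this is a delay between $c(K-1)+1$ and $cK$. Therefore
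$$(K,M)\in\mathrm{Win}(\mathcal G^c)\ \Rightarrow\ (c(K-1)+1,\,cM)\in\mathrm{Win}(\mathcal G),$$
$$(cK,\,c(M-1)+1)\in\mathrm{Win}(\mathcal G)\ \Rightarrow\ (K,M)\in\mathrm{Win}(\mathcal G^c).$$
The first implication gives the left inequality. If $f_{\mathcal G}(cK)$ is finite, the second gives the right inequality with $M=\lceil f_{\mathcal G}(cK)/c\rceil+1$. ∎

*Proof of Theorem 6.1.* Let $\mathcal H=\mathcal G^L$, with $L$ from Lemma 6.4, and compute $f_{\mathcal H}(2)$ by Lemma 3.2. If it is infinite, Lemma 6.5 gives $f_{\mathcal G}(2L)=\infty$, so the first case holds with $C=2L$.

Assume it is finite. By Lemmas 6.2 and 6.4, $f_{\mathcal H^c}=f_{\mathcal H}$ for all $c$. So Lemma 6.5, applied to $\mathcal H$, reads
$$\tfrac1c\, f_{\mathcal H}(c(K-1)+1)\ \le\ f_{\mathcal H}(K)\ \le\ \tfrac1c\, f_{\mathcal H}(cK)+2 .$$
Taking $K=2$ shows that $f_{\mathcal H}$ is finite everywhere and that $\rho:=\limsup_n f_{\mathcal H}(n)/n$ is at most $f_{\mathcal H}(2)$. As $f_{\mathcal H}$ is nondecreasing, this limit superior is the same along every infinite arithmetic progression. Letting $c\to\infty$ yields
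$$\rho(K-1)\ \le\ f_{\mathcal H}(K)\ \le\ \rho K+2\qquad\text{for all }K\ge1.$$

We return to $\mathcal G$ by Lemma 6.5 with $c=L$. With $K=\lceil k/L\rceil+1$, we get
$$f_{\mathcal G}(k)\le Lf_{\mathcal H}(K)\le\rho(k+2L)+2L.$$
For $k\ge L$ and $K=\lfloor k/L\rfloor$, we get
$$f_{\mathcal G}(k)\ge Lf_{\mathcal H}(K)-2L\ge\rho(k-2L)-2L.$$
For $k<L$, the last expression is negative, so this bound holds too. The second case follows with $C=2L(f_{\mathcal H}(2)+1)$. ∎

### 6.2 Rational and Irrational Ratios

To construct games with a prescribed ratio, we let environment solve a scheduling problem.

A *scheduling problem* has finitely many *lower* and *upper* timers, and a deterministic safety automaton over an alphabet $B$. Each letter stops some timers and then starts some timers. The automaton rejects, among other things, stopping an idle timer and starting a running one. A *schedule* is an accepted infinite word. It is *valid from round $m$* if, for all $t\ge m$:

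- no lower timer started in round $t$ is stopped before round $t+\ell$, and
- every upper timer running after round $t$ is stopped by round $t+k$.

**Lemma 6.6.** *For every scheduling problem there is a reachability game $\mathcal G$ such that the following holds for all $k,\ell$. If some schedule is valid from round $0$, then $(k,\ell)\notin\mathrm{Win}(\mathcal G)$. If no schedule is valid from any round, then $(k,\ell)\in\mathrm{Win}(\mathcal G)$.*

*Proof.* We define a game with registers and apply Transformation 4.1. Environment writes a word over $B$, and rejection leads to $\top$. Each lower timer has a register of his, which is set when the timer starts and asserted when it stops.

Each upper timer has a register of controller. If she sets it in a round after which the timer is running, the timer becomes *watched* until it is stopped. If she asserts it in a later round, and the timer is still watched after that round's stops, the game moves to $\top$.

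A schedule valid from round $0$, played blindly, satisfies the hypothesis of Lemma 4.3(1).

Conversely, take a response and an honest finite play of length $m$ consistent with it. Extend the play as follows. Controller sets the register of each upper timer in round $m$ and whenever that timer is started. She asserts it whenever its last setting is exactly $k$ rounds old. This defines an honest play, because the response determines $b_n$ from earlier letters. If no prefix of it is successful, environment's word is a schedule valid from round $m$. If there is no such schedule, Lemma 4.3(2) therefore applies. ∎

**Theorem 6.7.** *Let $\rho$ be a positive rational or the golden ratio $\varphi=(1+\sqrt5)/2$. There is a reachability game $\mathcal G$ with $\mathrm{Win}(\mathcal G)=\{(k,\ell)\mid\ell>\rho k\}$.*

*Proof.* We apply Lemma 6.6. Both constructions use one lower and one upper timer that are started in round $0$ and restarted whenever they are stopped. Let $N_L(n)$ and $N_U(n)$ count their stops up to round $n$. A schedule that is valid from some round satisfies
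$$N_L(n)\le n/\ell+O(1)\qquad\text{and}\qquad N_U(n)\ge n/k-O(1).$$
Conversely, valid timing can achieve $N_U(n)=\lfloor n/k\rfloor$ and $N_L(n)=\lfloor\lambda n\rfloor$ for any $0\le\lambda\le1/\ell$.

For $\rho=p/q$, the automaton demands $|pN_L-qN_U|\le p+q$ at all times. This forces $p/\ell\ge q/k$, i.e., $\ell\le\rho k$. If that inequality holds, $\lambda=q/(pk)$ gives a schedule valid from round $0$.

For $\rho=\varphi$, we add *jobs* $0,1,2,\dots$, which are started in this order, at most one per round. Job $j$ occupies one of three further lower timers, chosen by $j\bmod 3$. The start of job $j+1$ is *early* if job $j$ is still running. An early start also starts one of three further upper timers, again chosen by $j\bmod 3$, which is stopped together with job $j$. Let $N_J$ count all starts of jobs and $N_E$ the early ones. The automaton demands, at all times,
$$|N_J-N_U|\le1\qquad\text{and}\qquad|N_E-N_L|\le3.$$

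Consider a schedule that is valid from some round, and let job $j$ start in round $s_j$. For large $j$, we have $s_{j+1}\ge s_j+\ell-k$ if the start of job $j+1$ is early, and $s_{j+1}\ge s_j+\ell$ otherwise. Summing gives
$$n\ \ge\ \ell N_J(n)-kN_E(n)-O(1)\ \ge\ n\,(\ell/k-k/\ell)-O(1).$$
Hence $\ell/k-k/\ell\le1$, i.e., $\ell\le\varphi k$.

Conversely, let $\ell\le\varphi k$. By monotonicity, we may assume $\ell\ge k$. Let every job last exactly $\ell$ rounds. Put $s_0=0$ and
$$s_{j+1}=\begin{cases}s_j+\ell-k&\text{if this is at least }(j+1)k,\\ s_j+\ell&\text{otherwise.}\end{cases}$$
Since $k\le\ell<2k$, induction gives $jk\le s_j<(j+1)k$. So job $j$ ends before job $j+3$ starts, and $|N_J(n)-\lfloor n/k\rfloor|\le1$.

The early starts are those of the first case, and their upper timers run for exactly $k$ rounds. Among the jobs up to $j$, there are $(j\ell-s_j)/k$ early starts. With $\lambda=(\ell-k)/k^2$, this gives $\lambda n-3<N_E(n)\le\lambda n$. Finally, $\ell\le\varphi k$ implies $\lambda\le1/\ell$. So $N_U(n)=\lfloor n/k\rfloor$ and $N_L(n)=\lfloor\lambda n\rfloor$ complete a schedule valid from round $0$. ∎

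## 7 Further Refining the Picture: Co-Büchi Games

For sure winning, the results of [FKWZ25] extend from reachability to parity conditions. In contrast, Theorem 6.1 already fails for co-Büchi conditions.

**Theorem 7.1.** *Let $g$ be a nondecreasing integer function with $1\le g(\ell)\le\ell$ that is computable in space $O(\ell)$. There is a co-Büchi game $\mathcal G$ with*
$$\mathrm{Win}(\mathcal G)=\{(k,\ell)\mid k\le\ell+g(\ell)\}.$$

For $g(\ell)=\lceil\sqrt\ell\rceil$, the boundary is not within bounded distance of any line. For $g(\ell)=2^{\lfloor\log_2\ell\rfloor}$, both $1/2$ and $2/3$ are accumulation points of $f_{\mathcal G}(k)/k$.

The idea is to let the players write words simultaneously. Environment obtains a marked round if he guesses controller's word, but he loses at once if her word is a successor of his guess. To deter him, she must randomize over a set in which every word has a successor. Such a set contains an entire computation.

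*Proof.* Take a deterministic Turing machine with the following behaviour on the tape $1^n0^{m-n}$, where $1\le n\le m$. It stays within these $m$ cells, runs forever if $n\le g(m)$, and halts otherwise. Write its configurations as words of length $m$. Let $\Gamma$ consist of their letters and a new letter $\#$. The words $\#^n$ are called *rulers*.

Define a relation $\to$ on $\Gamma^+$. A configuration is related to its successor, if it has one. The ruler $\#^n$ is related to the initial configuration on $1^n0^{m-n}$, for every $m\ge n$. There are no other pairs. A finite automaton reading two words in parallel can check $v\to u$, and $v\to u$ implies $|v|\le|u|$.

*The game.* We define a game with one register per player and apply Transformation 4.1. Environment sets and asserts his register at will. All transitions in $\bot$ are marked, and none in $\top$.

Controller writes a letter of $\Gamma$ in every round. She cuts the play into *segments* by flagging their last rounds. A segment is *free* if it directly follows a tested segment whose word is a ruler. All other segments are *tested*.

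In each round, environment writes an idle symbol, the symbol "?", or a letter of $\Gamma$ with optional flags *first* and *last*. He *challenges* a tested segment with "?" if that is his first symbol in it. He challenges it with $v\in\Gamma^+$ if his symbols in it begin with $v$, with exactly the first and last letters of $v$ carrying the respective flags. The rules are as follows.

- **R1.** Controller must set her register in the first round of every tested segment, and assert it in the round after every free segment. Otherwise the game moves to $\bot$.
- **R2.** Environment *complains* if he asserts his register and it was set earlier in the same segment. Such a round is marked.
- **R3.** Suppose a tested segment with word $u$ ends without a complaint. A challenge with $v$ leads to $\top$ if $v\to u$, and otherwise marks the round if $v=u$. A challenge with "?" leads to $\top$ if $u$ is a ruler, and otherwise marks the round.

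No other rounds are marked.

*The case $k\le\ell+g(\ell)$.* Let $U$ consist of the ruler $\#^{g(\ell)}$ and all configurations of the run on $1^{g(\ell)}0^{\ell-g(\ell)}$. Every word in $U$ has length at most $\ell$ and has a $\to$-successor in $U$.

Controller draws the word of each tested segment uniformly from $U$, gives free segments length $\ell$, and draws the bits $x_n$ uniformly. She sets and asserts her register exactly as R1 demands. These assertions are true, so she can name the right bits and avoids $\bot$.

Consider a segment that starts in round $s$, and condition on $a_{<s}$ and $b_{<s+\ell}$. Her word and her bits $x_n$ in this segment are independent of these data. Call the segment *contested* if, given the data, it can contain a marked round. A contested segment leads to $\top$ with conditional probability at least $1/(2|U|)$:

- If some choice of her word results in a complaint, she makes that choice with probability at least $1/|U|$. Environment then names a wrong bit with probability at least $1/2$.
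- Otherwise he challenges with "?" or with some $v\in U$. With probability at least $1/|U|$, she picks the ruler or a successor of $v$, respectively. A successor is at least as long as $v$, so the challenge is read in full.

The data on which we condition grow from each segment to the next. Hence, almost surely, either $\top$ is reached or only finitely many segments are contested. In both cases controller wins.

*The case $k>\ell+g(\ell)$.* Suppose $\sigma$ wins almost surely. Then $\bot$ has probability $0$ against every strategy for environment. We construct a strategy that defeats $\sigma$. It draws all bits $y_n$ uniformly.

Call a word of length at most $\ell$ *doomed* if there is no infinite $\to$-path from it through words of length at most $\ell$. Its *rank* is the length of the longest such path. As $g$ is nondecreasing, every ruler $\#^n$ with $g(\ell)<n\le\ell$ is doomed. Let $N\ge1$ exceed all ranks.

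Environment plays in *trials* of $5\ell+1$ rounds, each with a parameter $\eta\in(0,1)$. In a trial starting in round $t$, he draws one of the following *experiments*, with probability proportional to its weight.

| experiment | range | weight |
|---|---|---|
| $(s,\mathrm{none})$ | $t\le s\le t+3\ell$ | $1$ |
| $(s,v)$ with $v$ doomed | $t\le s\le t+2\ell$ | $\eta^{\mathrm{rank}(v)}$ |
| $(s,?)$ | $t\le s\le t+2\ell$ | $\eta^N$ |

He sets his register in round $s$ and writes the challenge, if there is one, from round $s$ on. In round $s+\ell$, he asserts the register and names the right bit. In all other respects he idles. He knows the outcome before the next trial begins. Let $Z$ be the number of experiments, which does not depend on $t$ or $\eta$.

If rounds $s$ and $s+\ell$ lie in one segment, the experiment produces a complaint, which also cancels the challenge. Otherwise it has an effect only if a tested segment starts in round $s$, and that segment then has length at most $\ell$. So the outcome is determined by $a_{<s+\ell}$. As $k\ge\ell$, these letters do not depend on what environment does from round $s$ on.

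We can therefore evaluate all experiments on a single *idle play*. This is the random continuation of the play before round $t$ in which environment idles forever. We assume that $\top$ was not reached before round $t$; the idle play then never reaches it. Given the idle play, call an experiment a *hit* if it would produce a marked round, and a *miss* if it would lead to $\top$.

**Claim.** *Almost surely, there is a hit, and the weight of each miss is at most $\eta$ times the weight of some hit.*

First suppose that a tested ruler $\#^n$ with $n\le\ell$ starts in a round $s\in[t,t+2\ell]$. We show that there is a hit of weight at least $\eta^{N-1}$. If $n>g(\ell)$, the ruler is doomed, and $(s,\#^n)$ is such a hit. Now let $n\le g(\ell)$. If the subsequent free segment ends, the assertion after it is almost surely true, by Remark 4.2. So that segment is infinite or has length at least $k-n>\ell$. Then $(s+n,\mathrm{none})$ is a hit.

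This proves the weight bound for every miss $(s,?)$. If $(s,v)$ is a miss for a doomed word $v$, then the segment's word $u$ satisfies $v\to u$ and $|u|\le\ell$. So $u$ is doomed and has smaller rank. In particular $u\not\to u$, and $(s,u)$ is a hit of the required weight.

It remains to find a hit. Suppose that no experiment $(s,\mathrm{none})$ is one. Free segments are never adjacent, so a tested segment of length at most $\ell$ starts in some round $s\in[t,t+2\ell]$. If its word is a ruler, we found a hit above. Otherwise $(s,?)$ is a hit. This proves the claim.

By the claim, in each trial and whatever happened before it,
$$\Pr[\text{hit}]\ge\eta^N/Z\qquad\text{and}\qquad\Pr[\text{miss}]\le Z\eta\cdot\Pr[\text{hit}].$$
Environment now plays phases $j=1,2,\dots$. In phase $j$, he repeats trials with $\eta=2^{-j-1}/Z$ until a hit or a miss occurs. Each phase ends almost surely, and it ends in a miss with probability at most $2^{-j-1}$. So, with probability at least $1/2$, every phase ends in a hit and infinitely many rounds are marked. This contradicts the choice of $\sigma$. ∎

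## 8 Conclusion

We have studied almost sure winning when both players are delayed. For equal delays, the spectra of reachability and Büchi games are exactly the sets decidable in time $2^{O(d)}$. Thus the decisive delay of [CFL+21, FKWZ25] has no computable counterpart in this setting. For unequal delays, Büchi games are governed by a critical ratio up to a computable additive constant, and co-Büchi games need not be.

We have not determined which reals are critical ratios. In particular, we do not know whether a Büchi game can have a transcendental ratio, or whether a critical ratio can be compared exactly with a given rational.
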